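\documentclass[11pt, reqno]{amsart}
\usepackage{amsfonts, amsmath, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title[Value Iteration with Alpha Decay and Transaction Costs]{On the Convergence
of Value Iteration for Multi-period Trading with Alpha Decay and Transaction Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
    We consider a trader who is long or short one unit of an asset, pays a fee
    at each reversal, and forecasts returns from the current and previous values
    of a signal. Ma and Smith proposed a value iteration for the resulting
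    average reward problem and analyzed its convergence when the fee and the
    weight of the previous signal are small. We give a short proof of their
    convergence theorem which needs neither restriction. The advantage of being
    long over being short obeys a recursion of its own, and this recursion is a
    contraction in the supremum norm. For the symmetric initial data of Ma and
    Smith, the contraction factor is at most $1/2$ whatever the parameters.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}
\subsection{Multi-period trading with transaction costs}
This paper revisits the main theorem of Ma and Smith \cite[Theorem 2.2]{MS},
which states that their variant of value iteration converges to the optimal
policy of a trading problem with alpha decay. Our contributions are: (i) a proof
of that theorem by one contraction estimate for a single function of one
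variable; (ii) the removal of the smallness and symmetry assumptions of the
original proof; (iii) explicit error bounds, of order $2^{-k}$ after $k$ steps
in the symmetric case.

We first recall the background. Magill and Constantinides \cite{MC} found that
transaction costs create a zone in which it is best not to trade. G\^arleanu and
Pedersen \cite{GP} solved a model with decaying signals and quadratic costs. For
a position restricted to $\pm1$, Ma and Smith studied the interaction of a
no-trade zone with signal smoothing in \cite{MS0}, and with lagged signals in
\cite{MS}. The convergence proof in \cite[Appendix A]{MS} is the only earlier
one that we know for their algorithm. It follows the bias function and the
boundary of the zone together. It requires inverting the boundary, keeping its
slope in an invariant range, and bounding four Lipschitz constants in weighted
norms. These estimates close only when the fee and the relative weight of the
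lagged signal are small.

The closest precedent for our approach is due to de Lataillade, Deremble,
Potters and Bouchaud \cite[Proposition 1]{LDPB}. For a scalar Markov predictor,
they derived a recursion for the normalized difference between the long and
short values, in which that difference is truncated at the level of the cost.
They then passed formally to its stationary form. The same device is classical
in two-mode optimal switching, see \cite{HJ}, \cite{Martyr}. We observe that the
iterates of Ma and Smith satisfy a recursion of this kind exactly, and that it
is a contraction. The boundary of the zone then never has to be inverted or
differentiated.

\subsection{The model}
As in \cite{MS}, the signals $X_t$ are independent standard Gaussian variables,
and the price movement is
\[
    Y_t = \rho_0 X_t + \rho_1 X_{t-1} + \varepsilon_t,
\]
where $\varepsilon_t$ is independent centered noise and $\rho_0, \rho_1 > 0$.
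Having seen $X_t$, the trader chooses a position $\pm1$. A reversal costs $c
\geq 0$.

\subsection{Goal}
We aim to show that, for all $\rho_0$, $\rho_1$ and $c$, the algorithm of
\cite{MS} converges exponentially fast and its limit is an optimal policy. This
includes the case $\rho_1 > \rho_0$, which appears in the simulations of
\cite{MS} but is not covered by the proof there. We use Banach's fixed point
theorem, but no result of \cite{MS} and no general theorem on Markov Decision
Processes.

\subsection{Outline}
Section \ref{sec:prelim} describes the control problem and the algorithm, and
states the results. Section \ref{sec:conv} proves the main theorem, and Section
\ref{sec:conclusion} concludes. Appendix \ref{sec:compare} matches our notation
with that of \cite{MS} and recovers convergence in the weighted norms used
there. Appendix \ref{sec:delay} treats a second possible reading of the
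algorithm, in which the policy is one step out of date.

\section{Preliminaries}\label{sec:prelim}
Throughout, $Z$ is a standard Gaussian variable with density $f$, all functions
are Borel, $\|\cdot\|$ is the supremum norm, $\sgn 0 = 1$, and
\[
    a = c/2.
\]
We will use the fact that, among intervals of a given length, the centered one
has the largest Gaussian probability.

\subsection{Markov Decision Process}
\begin{definition}[States and controls]
    A state $s = (x_0, x_1, q) \in \R^2 \times \{\pm1\}$ records the current
    signal, the previous signal and the position. The control $u \in \{\pm1\}$
    is the new position. The next state is $(Z, x_0, u)$, with an independent
    copy of $Z$ in each period.
\end{definition}

\begin{definition}[Reward]
    The reward for one period is\footnote{Formula (3) of \cite{MS} is
    misprinted. We use the reward described in the text there, from which the
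    threshold formula (10) of that paper is derived.}
    \begin{equation}\label{eq:g}
        g(s,u) = u(\rho_0 x_0 + \rho_1 x_1) - c\one_{\{u \neq q\}}
               = u(\rho_0 x_0 + \rho_1 x_1 + aq) - a.
    \end{equation}
\end{definition}

\begin{definition}[Policies]
    A policy $\pi$ chooses $u_t$ from the history up to time $t$. It is optimal
    if, for every initial state $s_0$, it maximizes
    \[
        J_\pi(s_0) = \limsup_{N \to \infty} \frac1N\, \E \sum_{t=0}^{N} g(s_t, u_t).
    \]
    A threshold $G(x_0, q)$ defines the stationary policy $\mu_G(s) = \sgn(x_1 -
    G(x_0, q))$.
\end{definition}

\subsection{Dynamic programming solution}
The Bellman equation for a constant $\lambda$ and a bias function $h$ is
\begin{equation}\label{eq:bellman}
    \lambda + h(s) = \max_{u = \pm1} \big[ g(s,u) + \E h(Z, x_0, u) \big].
\end{equation}
We say that $h$ has linear growth if $|h(s)| \leq C(1 + |x_0| + |x_1|)$ for some
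$C$. The following verification argument is standard, see for example
\cite{Ross}.

\begin{lemma}\label{lem:verify}
    Suppose that $(h, \lambda)$ solves \eqref{eq:bellman}, that $h$ has linear
    growth, and that $\mu(s)$ attains the maximum for every $s$. Then $\mu$ is
    optimal and $J_\mu = \lambda$.
\end{lemma}
\begin{proof}
    Under any policy, $\E g(s_t, u_t) \leq \lambda + \E h(s_t) - \E h(s_{t+1})$,
    with equality under $\mu$. Both signals in $s_t$ are standard Gaussian for
    $t \geq 2$, so $\E h(s_t)$ is bounded. Sum over $t \leq N$ and divide by
    $N$.
\end{proof}

Put $\bar x = -a/\rho_1$ and write $\mu^k = \mu_{G^k}$. The algorithm of Ma and
Smith is the following.
\begin{enumerate}
    \item Choose any threshold $G^0$ and any $h^0$ of linear growth.
    \item Given $h^k$, compute
    \begin{gather*}
        V^k(x,u) = \E h^k(Z, x, u), \qquad
        \lambda^k = \rho_0 \bar x + V^k(\bar x, 1), \\
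        D^k(x) = \tfrac12 \big( V^k(x,1) - V^k(x,-1) \big),
    \end{gather*}
    and set
    \begin{align}
        G^{k+1}(x,q) &= -\big( \rho_0 x + aq + D^k(x) \big)/\rho_1, \label{eq:G}\\
        h^{k+1}(s) &= g(s,u) + V^k(x_0, u) - \lambda^k,
            \qquad u = \mu^{k+1}(s). \label{eq:h}
    \end{align}
    \item Repeat step (2).
\end{enumerate}
Every $h^k$ has linear growth, so the expectations exist. We call the
initialization \emph{symmetric} if $D^0$ is odd. This holds when $h^0(-s) =
h^0(s)$, as is assumed in \cite{MS}.

\begin{theorem}\label{thm:main}
    Let $\rho_0, \rho_1 > 0$ and $c \geq 0$, and put $\theta = \Prob(|\rho_0 Z|
    \leq c) < 1$. There are a solution $(h^*, \lambda^*)$ of \eqref{eq:bellman}
    and a threshold $G^*$ such that $\mu_{G^*}$ is optimal, with average reward
    $\lambda^*$. For every initialization and every $k \geq 3$,
    \[
        \|G^k - G^*\| \leq \frac{c}{\rho_1}\, \theta^{k-2}, \qquad
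        |\lambda^k - \lambda^*| \leq \|h^k - h^*\| \leq 2c\, \theta^{k-3}.
    \]
    For a symmetric initialization, $\theta$ may be replaced by $\min(\theta,
    1/2)$.
\end{theorem}

Step (2) is the iteration analyzed in \cite[Appendix A]{MS}, where the two
branches of $h^{k+1}$ are separated by $G^{k+1}$. The informal description in
\cite[Section 2.2]{MS} can also be read as separating them by $G^k$. The
convergence theorem holds under that reading too.

\begin{theorem}\label{thm:delay}
    Replace $\mu^{k+1}$ by $\mu^k$ in \eqref{eq:h}. Then, for all $\rho_0,
    \rho_1 > 0$, all $c \geq 0$ and every initialization, $\|G^k - G^*\|$,
    $\|h^k - h^*\|$ and $|\lambda^k - \lambda^*|$ tend to zero exponentially
    fast.
\end{theorem}

\section{Convergence analysis}\label{sec:conv}
In this section we prove Theorem \ref{thm:main}.

\subsection{Reduction to one function}
Let
\[
    \psi(z) = \tfrac12 \big( |z + a| - |z - a| \big)
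\]
be the truncation of $z$ to $[-a, a]$. For a function $D$ of linear growth on
$\R$, define
\begin{align*}
    F_D(x,q) &= \E \big| \rho_0 Z + \rho_1 x + aq + D(Z) \big|, \\
    TD(x) &= \tfrac12 \big( F_D(x,1) - F_D(x,-1) \big)
           = \E\, \psi\big( \rho_0 Z + \rho_1 x + D(Z) \big).
\end{align*}

\begin{lemma}\label{lem:reduce}
    The function $V^{k+1} - F_{D^k}$ is constant. In particular, $D^{k+1} =
    TD^k$.
\end{lemma}
\begin{proof}
    Write $V^k(x,u) = M^k(x) + uD^k(x)$ and
    \[
        z^k(s) = \rho_0 x_0 + \rho_1 x_1 + aq + D^k(x_0)
               = \rho_1 \big( x_1 - G^{k+1}(x_0, q) \big).
    \]
    By \eqref{eq:g},
    \begin{equation}\label{eq:key}
        g(s,u) + V^k(x_0, u) = u z^k(s) + M^k(x_0) - a.
    \end{equation}
    The control $\mu^{k+1} = \sgn z^k$ maximizes this expression, so
    \begin{equation}\label{eq:max}
        \lambda^k + h^{k+1}(s) = \max_u \big[ g(s,u) + V^k(x_0,u) \big]
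            = |z^k(s)| + M^k(x_0) - a.
    \end{equation}
    Take $s = (Z, x, q)$ and integrate. The term $\E M^k(Z)$ depends on neither
    $x$ nor $q$.
\end{proof}

The first equality in \eqref{eq:max} says that the algorithm is White's relative
value iteration \cite{White}, with a particular normalizing constant.

\subsection{The contraction}
\begin{proposition}\label{prop:contract}
    We always have $\|TD\| \leq a$. If $\|D_1\|, \|D_2\| \leq a$, then
    \[
        \|TD_1 - TD_2\| \leq \theta \|D_1 - D_2\|.
    \]
    Moreover, $T$ preserves oddness, and for odd $D_1, D_2$ the same inequality
    holds with $1/2$ in place of $\theta$.
\end{proposition}
\begin{proof}
    The first claim holds since $|\psi| \leq a$. Fix $x$ and let $R = \rho_0 Z +
    \rho_1 x$. If $|R| > 2a$, then $\psi(R + D_1(Z))$ and $\psi(R + D_2(Z))$
    both equal $a \sgn R$. As $\psi$ is $1$-Lipschitz,
    \[
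        |TD_1(x) - TD_2(x)| \leq \Prob(|R| \leq 2a)\, \|D_1 - D_2\|
            \leq \theta \|D_1 - D_2\|.
    \]

    If $D$ is odd, then $W = \rho_0 Z + D(Z)$ has the same law as $-W$, so
    \[
        TD(x) = \tfrac12 \E \big[ \psi(\rho_1 x + W) + \psi(\rho_1 x - W) \big].
    \]
    This is odd in $x$. The bracket is $1$-Lipschitz in $W$, because it is the
    sum of a nondecreasing and a nonincreasing $1$-Lipschitz function. This
    gives the factor $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
    By Banach's theorem, $T$ has a unique fixed point $D^*$. It is odd, being
    the limit of $T^n 0$. Since $\|D^1 - D^*\| \leq 2a = c$,
    \begin{equation}\label{eq:rate}
        \|D^k - D^*\| \leq c\, \theta^{k-1} \qquad (k \geq 1),
    \end{equation}
    with $\min(\theta, 1/2)$ in place of $\theta$ if $D^0$ is odd. Define $G^*$
    by \eqref{eq:G} with $D^*$ in place of $D^k$. The bound on $G^k - G^*$
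    follows.

    By Lemma \ref{lem:reduce}, the definition of $\lambda^{k+1}$ and
    \eqref{eq:max}, we have $h^{k+2} = h_{D^k}$, where
    \begin{equation}\label{eq:hD}
        h_D(s) = \max_u \big[ g(s,u) + F_D(x_0,u) \big]
            - F_D(\bar x, 1) - \rho_0 \bar x.
    \end{equation}
    Put $h^* = h_{D^*}$, which has linear growth, and $\lambda^* = \rho_0 \bar x
    + \E h^*(Z, \bar x, 1)$. Since $\|F_D - F_{D^*}\| \leq \|D - D^*\|$,
    \[
        |\lambda^{k+2} - \lambda^*| \leq \|h^{k+2} - h^*\| \leq 2\|D^k - D^*\|,
    \]
    which gives the remaining bounds.

    Finally, let $k \to \infty$. Equation \eqref{eq:max} shows that $(h^*,
    \lambda^*)$ solves \eqref{eq:bellman}, and \eqref{eq:key} shows that
    $\mu_{G^*}$ attains the maximum. By Lemma \ref{lem:verify}, $\mu_{G^*}$ is
    optimal, with average reward $\lambda^*$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
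The algorithm of Ma and Smith is the iteration of the map $T$, and the optimal
no-trade zone is the set where
\[
    |\rho_0 x_0 + \rho_1 x_1 + D^*(x_0)| \leq c/2.
\]
The whole effect of looking ahead is thus a correction $D^*$ to the immediate
forecast, never larger than half the fee. The iteration converges because a
forecast larger than $c$ in absolute value dictates the position, whatever the
current estimate of that correction.

Two questions are left for further work.

1. \emph{Longer memory.} With more lags, $D$ is a function of several past
signals, and the reflection $Z \mapsto -Z$ no longer gives the factor $1/2$. Is
there still a rate of convergence that does not depend on the fee?

2. \emph{Several assets.} If a constraint couples the positions, the decision is
no longer governed by one difference of values. What takes the place of the
truncation $\psi$?

\appendix
\section{Comparison with the operators of Ma and Smith}\label{sec:compare}
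In \cite[(20)--(21)]{MS}, a symmetric bias function is stored as a pair $(H^k,
G^k)$ through
\begin{equation}\label{eq:pair}
    h^k(s) = u \rho_1 x_1 + H^k(u x_0) - c\one_{\{u \neq q\}},
        \qquad u = \mu^k(s).
\end{equation}
There $G^k(\cdot, 1)$ is a decreasing bijection of $\R$, and $G^k(x,-1) =
-G^k(-x,1) = G^k(x,1) + c/\rho_1$. Let $\gamma$ solve $G^k(\gamma, 1) = x$.
Splitting the integral that defines $V^k(x,1)$ at $\gamma$ gives
\[
    V^k(x,1) = \rho_1 x \int_\gamma^{-\gamma} f
        + \Big( \int_\gamma^\infty + \int_{-\gamma}^\infty \Big) H^k f
        - c \int_{-\infty}^\gamma f,
\]
and symmetry gives $V^k(x,-1) = V^k(-x,1)$. At $x = \bar x$ we have $\gamma =
0$, so $\lambda^k$ is the constant in \cite[(23)]{MS}. Substituting these
expressions into
\begin{equation}\label{eq:H}
    H^{k+1}(x) = \rho_0 x + V^k(x,1) - \lambda^k
\end{equation}
and into \eqref{eq:G} gives the operators $T_1$ and $T_2$ of \cite[(22),
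(24)]{MS}.\footnote{This corrects two misprints. The last term of (22) has the
wrong sign, and (24) lacks the factor $1/(2\rho_1)$ before the integrals of $H$.
Formula (14) of \cite{MS} states $T_2$ correctly.} The pair $(H^{k+1}, G^{k+1})$
represents, through \eqref{eq:pair}, exactly the function \eqref{eq:h}. Thus the
two iterations coincide.

Ma and Smith measure the errors in $H$ and $G$ by their suprema after division
by $|x - \bar x|$ and $|x|$ respectively. By \eqref{eq:rate} and the next
proposition, these weighted errors are also $O(2^{-k})$. Put
\[
    H^*(x) = \rho_0 (x - \bar x) + F_{D^*}(x,1) - F_{D^*}(\bar x, 1).
\]

\begin{proposition}
    Suppose that the initialization is symmetric, and let $\epsilon = \|D^k -
    D^*\|$ with $k \geq 1$. Then
    \[
        |H^{k+2}(x) - H^*(x)| \leq \frac{\rho_1 \epsilon}{\rho_0} |x - \bar x|,
        \qquad
        |G^{k+2}(x,q) - G^*(x,q)| \leq \frac{\epsilon}{\rho_0} |x|.
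    \]
\end{proposition}
\begin{proof}
    The function $D^* = TD^*$ is nondecreasing because $\psi$ is. Hence $\rho_0
    Z + D^*(Z)$ falls in any interval of length $\epsilon$ with probability at
    most $\epsilon/(\rho_0\sqrt{2\pi})$. Its distribution function therefore
    differs from that of $\rho_0 Z + D^k(Z)$ by at most $\epsilon/(2\rho_0)$.
    For integrable $W$, the convex function $t \mapsto \E|W + t|$ has derivative
    $1 - 2\Prob(W \leq -t)$ almost everywhere. It follows that $F_{D^k} -
    F_{D^*}$ is $(\rho_1\epsilon/\rho_0)$-Lipschitz in $x$. By Lemma
    \ref{lem:reduce} and \eqref{eq:H}, so are $H^{k+2} - H^*$ and $D^{k+1} -
    D^*$. The first vanishes at $\bar x$, and the second vanishes at $0$ because
    it is odd. Now use \eqref{eq:G}.
\end{proof}

\section{Convergence analysis with a delayed threshold}\label{sec:delay}
Here we prove Theorem \ref{thm:delay}, so \eqref{eq:h} is used with $u =
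\mu^k(s)$. We pass to an auxiliary discounted problem, in the spirit of Ross
\cite{Ross}. We then adapt the monotonicity argument for modified policy
iteration, see \cite{PS}, \cite[Section 2.5]{Bertsekas}.

Write $R = \rho_0 Z + \rho_1 x$ and, for $k \geq 1$,
\[
    u_q = \mu^k(Z, x, q) = \sgn\big( R + aq + D^{k-1}(Z) \big).
\]
Identity \eqref{eq:key} still holds, and gives
\begin{equation}\label{eq:delayD}
    D^{k+1}(x) = \E \Big[ a\, \frac{u_1 + u_{-1}}{2}
        + \frac{u_1 - u_{-1}}{2} \big( R + D^k(Z) \big) \Big].
\end{equation}
On the event $A = \{-a \leq R + D^{k-1}(Z) < a\}$ the integrand is $R + D^k(Z)$.
Off $A$ it is $\psi(R + D^{k-1}(Z)) = \pm a$. Therefore
\begin{equation}\label{eq:almost}
    \|D^{k+1} - TD^{k-1}\| \leq \E |D^k(Z) - D^{k-1}(Z)|.
\end{equation}

\begin{lemma}
    We have $\sup_{k \geq 2} \|D^k\| < \infty$.
\end{lemma}
\begin{proof}
    Let $m_k = \E|D^k(Z)|$, which is finite by linear growth. In
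    \eqref{eq:delayD}, take $x$ to be standard Gaussian and independent of $Z$.
    Given $Z$, the event $A$ confines $\rho_1 x$ to an interval of length $2a$,
    so it has probability at most $p = \Prob(|\rho_1 Z| \leq a) < 1$. Hence
    $m_{k+1} \leq a + \rho_0 + \rho_1 + p\, m_k$, and $(m_k)$ is bounded. By
    \eqref{eq:almost}, $\|D^{k+1}\| \leq a + m_k + m_{k-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:delay}]
    Fix $L > a + \sup_{k \geq 2} \|D^k\|$ and let $\beta = \Prob(|\rho_0 Z| \leq
    L) \in (0,1)$. For $k \geq 3$ we have $u_1 = u_{-1} = \sgn R$ whenever $|R| >
    L$. For bounded $U$ on $\R \times \{\pm1\}$, define
    \[
        B_k U(x,q) = \E \Big[ aq u_q
            + \one_{\{|R| \leq L\}} \big( u_q R + U(Z, u_q) \big) \Big],
        \qquad u_q = \mu^k(Z,x,q).
    \]
    Define $BU$ by the same formula, keeping $u_q = \sgn R$ on $\{|R| > L\}$ and
    choosing $u_q$ to maximize the integrand on $\{|R| \leq L\}$. Then $B_k U
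    \leq BU$ for $k \geq 3$. For a constant $\eta \geq 0$,
    \begin{equation}\label{eq:mono}
        U \leq U' + \eta \quad \Longrightarrow \quad
        B_k U \leq B_k U' + \beta\eta \ \text{ and } \ BU \leq BU' + \beta\eta.
    \end{equation}
    In particular, $B$ is a $\beta$-contraction. Let $U^*$ be its fixed point.

    Set $U^3(x,q) = qD^3(x)$ and $U^{k+1} = B_k U^k$. By induction,
    \begin{equation}\label{eq:half}
        \tfrac12 \big( U^k(x,1) - U^k(x,-1) \big) = D^k(x) \qquad (k \geq 3).
    \end{equation}
    Indeed, if this holds for $k$, then the half-difference of $B_k U^k$ is
    \eqref{eq:delayD} with the second term multiplied by $\one_{\{|R| \leq
    L\}}$, and that term already vanishes when $|R| > L$. By \eqref{eq:half},
    the integrand of $BU^k$ on $\{|R| \leq L\}$ is $u_q(R + aq + D^k(Z))$ plus a
    term independent of $u_q$. It is maximized by $\mu^{k+1}$, so $BU^k =
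    B_{k+1}U^k$.

    For $k \geq 4$ let $\eta_k = \|(U^{k-1} - U^k)^+\|$. By \eqref{eq:mono},
    \[
        U^k \leq BU^{k-1} = B_k U^{k-1} \leq U^{k+1} + \beta\eta_k.
    \]
    This gives both $\eta_{k+1} \leq \beta\eta_k$ and $BU^{k-1} - \beta\eta_k
    \leq U^{k+1} \leq BU^k$. The errors $e_k = \|U^k - U^*\|$ therefore satisfy
    \[
        e_{k+1} \leq \beta \max(e_k, e_{k-1}) + \beta^{k-3}\eta_4.
    \]
    For $r_k = \beta^{-k/2} e_k$ this implies $r_{k+1} \leq \max(r_k, r_{k-1}) +
    O(\beta^{k/2})$, so $(r_k)$ is bounded. By \eqref{eq:half}, $D^k$ converges
    uniformly with error $O(\beta^{k/2})$. Since $T$ is $1$-Lipschitz,
    \eqref{eq:almost} shows that the limit is a fixed point of $T$, hence equal
    to $D^*$. This proves the claim for $G^k$.

    Finally, the loss in \eqref{eq:key} from using $\mu^k$ instead of the
    maximizer is
    \[
        0 \leq |z^k| - z^k \sgn z^{k-1} \leq 2\|D^k - D^{k-1}\| = O(\beta^{k/2}).
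    \]
    So \eqref{eq:max} and Lemma \ref{lem:reduce} hold up to uniform errors of
    this order. As in \eqref{eq:hD}, we obtain $\|h^{k+2} - h_{D^k}\| =
    O(\beta^{k/2})$. The claims for $h^k$ and $\lambda^k$ follow, because
    $\|h_{D^k} - h^*\| \leq 2\|D^k - D^*\|$ and $|\lambda^k - \lambda^*| \leq
    \|h^k - h^*\|$.
\end{proof}

\end{document}
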